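# EXACT EXPONENTS IN PARAMETRIC JOB ASSIGNMENT AND SHORTEST CHAIN PROBLEMS

Claude

*Autonomous unpublished manuscript*

Jobs that communicate along the edges of a fixed graph are assigned to $k$ machines, at a cost depending linearly on a parameter. For every forest, the worst-case number of breakpoints in the optimal cost curve has order $k^t$, where $t$ is the treedepth. For a general graph on $n$ nodes the exponent lies between a constant times $t/\log^2 n$ and $t$; for the cycle on five nodes it lies between $10/3$ and $7/2$. The construction for paths is matched by a new upper bound for shortest chains: on $n$ nodes, without parallel arcs or negative cycles, the worst-case number of breakpoints is $n^{(1/4+o(1))\log_2 n}$.

*Key words:* Parametric Programming, Job Assignment, Shortest Chains, Treedepth, Complexity.

## 1. Introduction

Carstensen [3] gave a parametric cut problem on the complete graph in which each of the $2^n$ cuts contributes a segment to the optimal cost curve. Following Stone [16], she read a cut as an assignment of $n$ communicating jobs to two machines. We ask what happens when the pattern of communication is fixed and the number of machines grows. Which property of the pattern governs the number of breakpoints?

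Let $G$ be a graph whose $n$ nodes are jobs. An assignment gives each job $v$ a machine $x_v\in\{1,\dots,k\}$, and the optimal cost curve is

$$f(\lambda)=\min_x\Big\{\sum_v\big(c_v(x_v)+\lambda c_v^*(x_v)\big)+\sum_{uv\in E(G)}c_{uv}(x_u,x_v)\Big\}.$$

The first sum is the execution cost and the second is the communication cost. The entries are arbitrary real numbers, and we do not bound their size. Let $P_k(G)$ be the largest possible number of segments of $f$, which is one more than the number of breakpoints. Carstensen's example says that $P_2(K_n)=2^n$. All logarithms are to base 2.

The *treedepth* of a single node is 1. That of a disconnected graph is the largest treedepth of a component. That of any other graph is one more than the least treedepth obtainable by deleting a node. The divide-and-conquer argument of Gusfield [10] gives $P_k(G)\le nk^t$ for treedepth $t$; see also [8]. This is a bound by monotone formula size in the sense of [11], and treedepth is known to determine the size of the corresponding formulas [12]. The question is whether breakpoints attain the bound.

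We show that they do for every forest, up to a factor independent of $k$. For every graph, treedepth gives the exponent to within a factor $O(\log^2 n)$. It does not always give the exponent exactly: the cycle on five nodes has treedepth 4, but its exponent is between $10/3$ and $7/2$. These results are proved in Section 2.

When $G$ is a path, job assignment is a shortest chain problem. Carstensen [3] asked whether such problems have polynomially many breakpoints. Her thesis [4] gave networks on $n$ nodes with $n^{\Omega(\log n)}$ breakpoints. Mulmuley and Shah [14] gave a further construction, and Gajjar and Radhakrishnan [9] a planar one. Gusfield's upper bound is $n^{\log n+O(1)}$. To our knowledge, the constant in the exponent has remained undetermined.

We show that the constant is $1/4$. The lower bound comes from Section 2 and uses acyclic networks. The upper bound holds for all networks without parallel arcs, on any range of $\lambda$ in which there is no negative cycle. It is proved in Section 3.

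## 2. Job assignment

The number $P_k(G)$ does not decrease when machines, jobs or edges are added. A sufficiently small change in the constant terms of the costs does not decrease the number of segments either. Indeed, at an interior point of a segment the new optimum is one of the old optima, so the slope of that segment survives.

**Lemma 1.** *If $G$ has $n$ nodes and treedepth $t$, then $P_k(G)\le nk^t$.*

**Proof.** A single job gives at most $k$ segments. A sum or a minimum of concave piecewise linear curves has at most as many segments as the curves have together. If $G$ is disconnected, $f$ is the sum of the curves of its components. Otherwise choose $v$ so that $G-v$ has treedepth $t-1$. Then $f$ is the minimum of $k$ curves on $G-v$, one for each value of $x_v$. The result follows by induction. ∎

For the lower bounds we make the optimal assignment spell out the digits of $\lambda$. A digit is stored as the difference of two numbers, so that their common shift remains free to store a later digit. Reusing a subproblem under a shift is an idea from the shortest chain constructions [4, 14]. The following form of it loses nothing in the exponent.

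**Definition.** A *scheme with $D$ digits* on $G$ has a finite set of integer variables, called *registers*, each placed at a job. It also has a spanning tree on the registers and one extra vertex, the constant 0. A tree edge joins a register to 0, or joins two registers at equal or adjacent jobs. Each tree edge has a *level* in $\{0,\dots,D\}$, and all of $1,\dots,D$ occur.

Root the tree at 0, and let $e$ be an edge with child $X$ and parent $Y$. Put $z_e=X-Y$ if $e$ is the first, third, fifth, … edge of its level on the way from 0. Otherwise put $z_e=Y-X$. Given digits $r_1,\dots,r_D$, with $r_0=0$, an edge of level $i$ is *correct* if $z_e=r_i$.

A job *reads* digit $j$ if some fixed linear combination of the registers at that job and its neighbours equals $r_j$ whenever all edges of level at most $j$ are correct. The two *clusters* of an edge of level $i$ are the components containing its ends in the forest of edges of level less than $i$. We require:

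(∗) For each edge of level $i$ and each $j$ with $1\le j<i$, each of the two clusters contains either 0 or a register at a job that reads digit $j$.

**Lemma 2.** *If $G$ has a scheme with $D$ digits and at most $c$ registers at each job, then $P_k(G)\ge\lfloor k^{1/c}/D\rfloor^D$.*

**Proof.** Let $q=\lfloor k^{1/c}/D\rfloor\ge1$ and $Q=2q$. Let each register range over $\{0,\dots,Dq-1\}$, and let the machine of a job specify the values of its registers. At most $k$ machines are needed.

For $r\in\{0,\dots,q-1\}^D$ there is exactly one setting of the registers that makes all edges correct. The signs alternate within each level, so each register is then a sum of a subset of the digits and lies in the permitted range. Different $r$ give different settings. We make this setting the unique optimum at
$$\lambda_r=\sum_{j=1}^D r_jQ^{-j}.$$

For an edge of level 0 put $E_e=z_e^2$. For an edge of level $i\ge1$ write $z_e=\sigma(X-Y)$ with $\sigma=\pm1$, and put

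$$E_e=z_e^2-2Q^i\lambda z_e+2\sigma\sum_{j=1}^{i-1}Q^{i-j}\,(X_j\rho_j-Y_j\rho'_j).$$

Here $X_j$ is a register in the cluster of $X$ whose job reads digit $j$, and $\rho_j$ is the linear combination by which it does so. If that cluster contains 0, the term $X_j\rho_j$ is omitted. The term $Y_j\rho_j'$ is defined in the same way. Every monomial involves one job or two adjacent jobs, and $\lambda$ multiplies only single registers. Thus $E_e$ is a sum of execution and communication costs.

Fix $\lambda=\lambda_r$, and consider only settings in which all edges of level less than $i$ are correct. On these settings $\rho_j=r_j$ and $X_j-X$ is constant. If the cluster of $X$ contains 0, then $X$ itself is constant. The same holds for $Y$. Hence, up to an additive constant,

$$E_e=(z_e-r_i-\theta)^2,\qquad \theta=\sum_{j>i}r_jQ^{i-j}\in[0,\tfrac12).$$

Among these settings, the sum of $E_e$ over the edges of level $i$ is therefore least exactly when those edges are correct.

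Take as total cost $\sum_e\varepsilon^{\mathrm{level}(e)}E_e$. There are finitely many settings and finitely many $\lambda_r$. So for small $\varepsilon>0$ the levels are minimized lexicographically at every $\lambda_r$. This gives $q^D$ different unique optima, and hence $q^D$ segments. ∎

**Theorem 1.** *If $G$ is a forest with $n$ nodes and treedepth $t$, then*
$$\lfloor k/t\rfloor^t\le P_k(G)\le nk^t.$$

**Proof.** A tree of treedepth at least $s\ge2$ has an edge whose deletion leaves two trees of treedepth at least $s-1$; compare [6]. If not, direct each edge away from a side of treedepth at most $s-2$. Some node has no outgoing edge, and deleting it shows that the treedepth is at most $s-1$.

Take a component of $G$ of treedepth $t$, and put one register at each of its jobs. Starting with $s=t$, give level $s-1$ to a splitting edge and repeat on both sides with $s-1$ in place of $s$. When $s=1$, give level 0 to all remaining edges. Finally join one register to 0 by an edge of level $t$.

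Each cluster of an edge of level $i$ either is $\{0\}$ or contains edges of all the levels $1,\dots,i-1$. A job at an end of an edge of level $j$ reads digit $j$. Thus (∗) holds, and Lemmas 1 and 2 apply. ∎

The next example has treedepth 4.

**Theorem 2.** *For the cycle $C_5$ on five nodes,*
$$P_k(C_5)=\Omega(k^{10/3})\quad\text{and}\quad P_k(C_5)=O(k^{7/2}\log k).$$

**Proof.** Number the jobs $1,\dots,5$ around the cycle, and read subscripts modulo 5.

*Lower bound.* Give job $i$ three registers $A_i,L_i,R_i$. For $i=1,\dots,5$:

- join $A_i$ to 0 at level $i$;
- join $L_{i+3}$ to $R_{i+2}$ at level $i$;
- join $R_i$ to 0 at level $5+i$.

For $j\le5$, jobs $j-1,j,j+1$ read digit $j$ from $A_j$, and the other two read it from $L_{j+3}-R_{j+2}$.

It remains to check (∗) for the cluster $\{R_i,L_{i+1}\}$ and the digits stored in the other registers $R_j$. Job $i$ sees $R_{i-1}$ and $R_{i+1}$, and job $i+1$ sees $R_{i+2}$. Job $i$ also obtains $R_{i-2}$ as $L_{i-1}-A_{i+1}$. Lemma 2 now applies with $D=10$ and $c=3$.

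*Upper bound.* Perturb the execution costs so that distinct assignments of any subproblem have distinct cost lines. Choose a value of $\lambda$ in each of the $P$ segments, avoiding all ties. Call these values the *times* $1,\dots,P$, in increasing order.

A triple $(x_{i-1},x_i,x_{i+1})$ is *alive* at the times when $x_i$ is the best machine for job $i$, given the other two. These times form an interval, the *life* of the triple. All five triples of an optimal assignment are alive at its time.

Discard a time if its assignment agrees with an earlier one on four jobs. We claim that at most $5k^3$ times are lost. Consider agreement outside job 2, and fix $(x_1,x_3)$. Along the assignments with these values, each value of $x_2$ occupies a consecutive stretch, and so does each value of $(x_4,x_5)$. A discarded assignment has the same pair $(x_4,x_5)$ as its predecessor, so it has a new $x_2$. This happens at most $k$ times for each $(x_1,x_3)$, which proves the claim. Among the remaining times, any four coordinates determine the time.

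Since $P\le k^5$, we can keep a fraction $\Omega(1/\log k)$ of the remaining times so that two conditions hold. The longest of the five lives is always centred at the same job, say job 1. Its length always lies in $[\ell,2\ell)$, for one fixed integer $\ell$.

Divide all times into blocks of $\ell$ consecutive times, and group the kept assignments by block and by $(x_4,x_5)$. Consider a group with $g$ assignments, $a$ values of $x_1$ and $b$ values of $x_3$. Clearly $g\le ab$. For fixed $x_2$, different values of $x_1$ give disjoint lives of length at least $\ell$, and at most two of these meet the block. Thus $g\le2k$, and
$$g\le\sqrt{2kab}\le\sqrt{2k}\,(a+b)/2.$$

Each triple $(x_4,x_5,x_1)$ or $(x_3,x_4,x_5)$ that occurs has a life shorter than $2\ell$, so it occurs in at most three blocks. Summing over the groups gives $\sum a\le3k^3$ and $\sum b\le3k^3$. Hence $O(k^{7/2})$ times were kept. ∎

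For general graphs we use the following known fact. It comes from the existence of large well-linked sets [15] and the flow-cut theorem for node capacities [7]. Marx [13] used such flows to move constraint problems into a prescribed graph, as we do here.

*There is an absolute constant $C$ such that every graph of treewidth $\tau\ge2$ contains $w\ge\max\{2,\tau/C\}$ nodes with this property: one unit of flow can be sent simultaneously between every ordered pair of them, with at most $Cw\log w$ units using any node.*

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every graph $G$ of treewidth $\tau\ge2$ and all sufficiently large $k$,*
$$P_k(G)\ge k^{c\tau/\log\tau}.$$

**Proof.** We distribute Carstensen's parabola over the graph by evaluation and interpolation. Number the $w$ nodes above $1,\dots,w$, and let $d=\lceil w/2\rceil$. Job $a$ holds a polynomial $p_a$ of degree less than $d$, with coefficients in $\{0,\dots,q-1\}$. Put

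$$F(y)=\sum_{a=1}^w q^{d(a-1)}p_a(y),\qquad X=F(q).$$

Then $X$ takes each of the values $0,\dots,q^{dw}-1$ exactly once, and $\lambda X$ is a sum of execution costs. Since $F^2$ has degree less than $w$, there are constants $\gamma_b$, depending only on $q$ and $w$, with
$$X^2=\sum_{b=1}^w\gamma_bF(b)^2.$$
So $X^2$ is also a sum of execution costs, provided that each job $b$ holds the numbers $p_a(b)$ for all $a$.

We may take the flow to be rational, so that each unit consists of $\delta$ paths of value $1/\delta$. Write $p_a(b)<qw^d$ with $\delta$ digits in base $\lceil(qw^d)^{1/\delta}\rceil$. Let every job on the $j$th path from $a$ to $b$ hold a copy of the $j$th digit. Charge a large penalty when the copy at $a$ is wrong or adjacent copies on a path disagree. For fixed $G$, this needs $O(q^{d+Cw\log w})$ machines.

The assignments without penalty cost $X^2+\lambda X$. With a large enough penalty, each of them is the unique optimum at $\lambda=-2X$. Thus there are at least $q^{dw}$ segments. Finally, $dw/(d+Cw\log w)=\Omega(\tau/\log\tau)$. ∎

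**Corollary 1.** *There is an absolute constant $c>0$ such that, if $G$ has $n$ nodes and treedepth $t\ge2$, then for all sufficiently large $k$,*
$$k^{\,c\max\{t/\log^2n,\ \sqrt{t/\log t}\}}\le P_k(G)\le nk^t.$$

**Proof.** Forests are covered by Theorem 1, so let the treewidth be $\tau\ge2$. The first exponent follows from Theorem 3 and the bound $t=O(\tau\log n)$ of [1]. By [5], $t=O(\tau t')$, where $t'$ is the largest treedepth of a tree contained in $G$. Hence either $t'\ge\sqrt{t/\log t}$ or $\tau=\Omega(\sqrt{t\log t})$. Apply Theorem 1 or Theorem 3, respectively. ∎

## 3. Shortest chains

A *chain* is a directed path without repeated nodes. Consider networks with at most $n$ nodes, no parallel arcs, and arc costs $c_e(\lambda)$ linear in $\lambda$. Let $\lambda$ range over an interval on which no cycle has negative cost. Let $S(n)$ be the largest number of segments in the cost of a shortest chain between two given nodes.

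We first normalize the costs. Restrict $\lambda$ to a compact interval that meets the interior of every segment. At each end choose node potentials that make the reduced costs nonnegative, and interpolate them linearly. Passing to reduced costs changes the curve only by a linear function. After adding small generic positive constants, all costs are positive and distinct chains have distinct cost lines.

**Lemma 3.** *The range of $\lambda$ can be cut at $O(n^4\log n)$ points into open intervals with the following property. Fix any point of such an interval, and call the arc costs at that point lengths. A chain that is cheapest between its ends somewhere in the interval has length at most 7 times the distance between its ends.*

**Proof.** Cut wherever $c_e$ crosses $2^jc_f$, for all arcs $e,f$ and all $|j|\le\lceil\log n\rceil$. Consider a ratio $c_e/c_f$ that is at most $n$ somewhere in one of the resulting intervals. Its value at any point of that interval is at most $1/n$ plus twice its value at any other point.

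Let $P$ be cheapest at $\lambda$, and let $P'$ be a chain of least length with the same ends. Let $f$ be a longest arc of $P'$; it is also a costliest arc of $P'$ at $\lambda$. Measure lengths $\ell$ in units of the length of $f$, and costs $c$ in units of $c_f(\lambda)$. Every arc of $P$ or $P'$ then costs at most $n$. Therefore
$$\ell(P)\le2c(P)+1\le2c(P')+1\le4\ell(P')+3\le7\ell(P').\qquad∎$$

We fix one such interval, and write $d(u,v)$ for the distance with respect to its lengths. A chain is *good* if it is the unique cheapest chain between its ends for some $\lambda$ in the interval. Those $\lambda$ form a subinterval, and every subchain of a good chain is good.

The next lemma is Gusfield's counting argument, with the cutting restricted to a prescribed set of nodes.

**Lemma 4.** *Let $Z$ be a set of nodes, and let $\mathcal C$ be a class of good chains with at most $M$ members between any two given ends. Between given ends, at most $M(2|Z|+1)^j$ good chains can be cut at nodes of $Z$ into $2^j$ or fewer members of $\mathcal C$.*

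**Proof.** Consider a family of good chains with the same ends, all passing through $v$. Order them by the values of $\lambda$ at which they are cheapest. Each initial part, up to $v$, occurs in a consecutive stretch of the family, and so does each final part. The family is therefore no larger than the number of its initial parts plus the number of its final parts.

If $M_j$ is the maximum to be bounded, cutting at the middle gives $M_j\le M+2|Z|M_{j-1}$, with $M_0\le M$. The bound follows. ∎

We also need the pieces of a chain to lie in small, predictable sets of nodes. In an acyclic network, blocks of a topological order would serve. The following lemma is a substitute in general. The covering in its proof is a one-dimensional relative of the decompositions in [2].

**Lemma 5.** *Let $U$ be a set of at most $N$ nodes, and let $2\le m\le N$. There is a family of at most $4n^6$ subsets of $U$, each of size at most $N/m$, with this property. If the interior nodes of a good chain lie in $U$, they can be divided into $O(m\log m)$ consecutive runs, each contained in a member of the family.*

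**Proof.** For nodes $u,v$ and $\rho\ge0$, consider the set
$$\{x\in U:\ d(u,x)\le\rho,\ d(x,v)\le\rho\}.$$
Including the empty set, there are at most $2n^3$ such sets. Our family consists of those differences of two of them that have size at most $N/m$.

Fix the chain. The *position* of one of its nodes is the length of the chain up to that node. For real $c$ and $r\ge0$, let $u$ and $v$ be the first and last chain nodes with positions in $[c-r,c+r]$. Let $B(c,r)$ be the set displayed above with $\rho=2r$, or the empty set if there are no such nodes. These sets have three properties.

1. $B(c,r)$ contains every interior chain node with position in $[c-r,c+r]$. In particular, such a node at position $p$ is the only element of $B(p,0)$.
2. If $B(c,r)$ meets $B(c',r')$, then $|c-c'|\le15(r+r')$.
3. If $r\ge|c-c'|+3r'$, then $B(c',r')\subseteq B(c,r)$.

The first is immediate. For the second, suppose $c'-c>r+r'$, and let $u',v'$ be the nodes defining $B(c',r')$. A common element gives $d(u,v')\le2r+2r'$. By Lemma 3, $c'-c-r-r'\le14(r+r')$. For the third, any $x\in B(c',r')$ satisfies
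$$d(u,x)\le d(u,u')+2r'\le r+|c-c'|+3r'\le2r,$$
and $d(x,v)\le 2r$ follows in the same way.

*Reduction to the line.* For each $x$ lying in some $B(c,r)$, choose such a pair $(c_x,r_x)$ with $r_x$ at most twice the infimum of the possible $r$. If the infimum is zero, then $x$ is on the chain and $r_x=0$ is possible. Place two *marks* for $x$ on the real line, at $c_x$ and $c_x+r_x$. Let $D_x(c)$ be the larger of their distances from $c$. Properties 2 and 3 give

$$x\in B(c,r)\ \Rightarrow\ D_x(c)\le47r,\qquad D_x(c)\le r/7\ \Rightarrow\ x\in B(c,r).\tag{1}$$

Sort the marks, and put every $\lceil N/2m\rceil$th one in a set $\Pi$. If $\Pi$ is empty, add any point. Then $|\Pi|\le4m$, and each component of $\mathbb R\setminus\Pi$ contains fewer than $N/2m$ marks.

For $0\le\alpha\le\beta$, call $(c,\alpha,\beta)$ *clear* if no point of $\Pi$ has distance from $c$ in $[\alpha/112,112\beta]$. We claim that the interior chain nodes whose positions have distance from $c$ in $[\alpha,\beta]$ then lie in one member of the family.

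By properties 1 and 2, they lie in $B(c,\beta)\setminus B(c,\alpha/16)$ if $\alpha>0$, and in $B(c,\beta)$ if $\alpha=0$. By (1), every element of that set has a mark whose distance from $c$ is in $[\alpha/112,112\beta]$. Such marks lie in at most two components of $\mathbb R\setminus\Pi$. So the set has fewer than $N/m$ elements, as claimed.

*Covering the line.* For $p\notin\Pi$, let $c$ be a nearest point of $\Pi$, and let $r=|p-c|$. Call $p$ *crowded* if some point of $\Pi$ has distance from $c$ in $[r/112,112r]$. In that case some gap between consecutive points of $\Pi$ has length in $[r/(448m),112r]$ and lies within $113r$ of $p$.

For a given gap, this confines $r$ to $O(\log m)$ ranges $[2^i,2^{i+1})$. For a given gap and range, the crowded points lie in an interval of length $O(2^i)$. They can be covered by $O(1)$ closed intervals of radius $\beta=2^i/224$, each centred at one of them. For each such centre $p$, the triple $(p,0,\beta)$ is clear. Thus $O(m\log m)$ intervals cover all crowded points, and each holds only interior chain nodes from one member of the family.

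Cut the line at the ends of these intervals, at the points of $\Pi$, and at the midpoints of the gaps. An interior chain node at a cut point forms a run by itself. Each open cell either lies in a covering interval or contains no crowded point.

In the second case, all points of the cell have the same nearest $c\in\Pi$ and lie on the same side of it. Let $\alpha$ and $\beta$ be the least and greatest distances from $c$ of interior chain nodes in the cell. No point of the cell is crowded, so $(c,\alpha,\beta)$ is clear. In both cases, the interior chain nodes in the cell form a run of the required kind. ∎

**Theorem 4.** *With $L=\log n$,*
$$\tfrac14L^2-O(L\log L)\ \le\ \log S(n)\ \le\ \tfrac14L^2+O(L^{5/3}\log L).$$
*The lower bound is attained by acyclic networks.*

**Proof.** *Lower bound.* Let $t=\lfloor L/2\rfloor$ and $k=\lfloor\sqrt n\rfloor$. The path on $2^{t-1}$ jobs has treedepth $t$. Its assignments are the source-to-sink chains of a layered network with one node for each pair of a job and a machine. This network has $2^{t-1}k+2\le n$ nodes. Theorem 1 gives $S(n)\ge\lfloor k/t\rfloor^t$.

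*Upper bound.* By Lemma 3, it suffices to count the good chains between two given nodes. Let $T(N,H)$ be the largest number of good chains with given ends that have fewer than $H$ interior nodes, all in a given set $U$ of at most $N$ nodes. We take $T\ge1$ by convention. Then $T(N,1)=1$.

Put $\mu=\lceil L^{1/3}\rceil$ and $m=2^\mu$. Let $N=m^a$ and $H=m^b$, with $a\ge b\ge1$, and put $h=\max\{1,H/m^\mu\}$.

Consider a family of chains counted by $T(N,H)$. As in [17], form $Z$ by drawing $\lceil(N/h)\ln 2n\rceil$ independent random nodes of $U$. Any $h$ given nodes of $U$ are all missed with probability at most $1/2n$. So for some choice of $Z$, at least half of the chains have a node of $Z$ among every $h$ consecutive interior nodes.

Divide the interior of each such chain into runs by Lemma 5. Make at most $m$ further divisions, so that every run has at most $H/m$ nodes. In each run that meets $Z$, cut the chain at the first and last node of $Z$. This gives at most $2^j$ pieces, where $j=\mu+O(\log\mu)$.

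A piece inside a run has fewer than $H/m$ interior nodes, all in one of the sets of Lemma 5. Any other piece has no interior node in $Z$, so it has fewer than $h$ interior nodes. Lemma 4 now gives

$$T(N,H)\le2(2|Z|+1)^j\big(4n^6\,T(N/m,H/m)+T(N,h)\big).$$

We have $\log(2|Z|+1)\le\mu(a-b)+\mu^2+O(\log L)$. Writing $\phi(a,b)=\log T(m^a,m^b)$, we obtain

$$\phi(a,b)\le j\mu(a-b)+O(L)+\max\{\phi(a-1,b-1),\ \phi(a,\max\{0,b-\mu\})\}.\tag{2}$$

Start from $a=b=A=\lceil L/\mu\rceil$, and follow the larger term in (2) until $b=0$. There are at most $A$ steps, so the terms $O(L)$ add up to $O(L^{5/3})$. There are at most $A/\mu+1$ steps of the second kind. Each contributes at most $j\mu A$, for another $O(L^{5/3})$ in total.

Suppose there are $s$ steps of the first kind. The difference $a-b$ never decreases, and its final value is $A-s$. These steps therefore contribute at most

$$j\mu\,s(A-s)\le\tfrac14j\mu A^2=\tfrac14L^2+O(L^{5/3}\log L).$$

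Since $m^A\ge n$, the number $T(m^A,m^A)$ bounds the number of all good chains between two given nodes. Multiplying by the number of intervals in Lemma 3 completes the proof. ∎

## Conclusions

We leave four questions open.

(1) What is the exponent for the cycle on five nodes? Theorem 2 places it between $10/3$ and $7/2$.

(2) Is there an absolute constant $c>0$ such that $P_k(G)\ge k^{ct}$ for every graph of treedepth $t$ and all large $k$?

(3) For which graphs other than forests and complete graphs does the exponent equal the treedepth?

(4) What is the second-order term in $\log S(n)$? Is the constant still $1/4$ for planar networks?
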